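# Local analytic bicausal changes of coordinates are stably tame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constructions for nonlinear time-delay systems often proceed by elementary changes of coordinates, which modify one variable using its present value and the history of the others. We ask whether these generate all bicausal changes of coordinates. For analytic maps with commensurate delays near an equilibrium, the answer is negative in dimension two. It becomes positive in every dimension once finitely many auxiliary variables are added, and these variables are returned unchanged. No constant-rank assumption is made. The proof iterates an algorithm, each run of which lowers a projective dimension. As applications, every such change of coordinates has a global smooth extension after adding variables, and every analytic constraint whose differential has a polynomial right-inverse at the equilibrium can be made a coordinate by elementary changes after adding variables.

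**Index Terms:** nonlinear systems, time-delay, bicausal changes of coordinates, singularities, stable tameness.

## I. Introduction

Consider three transformations of a signal $x=(x_1,x_2)$:

$$
\begin{aligned}
\varphi_a:\ & z_1(t)=x_1(t)+x_2(t)x_2(t-1),\quad z_2(t)=x_2(t),\\
\varphi_b:\ & z_1(t)=x_1(t)+x_2(t-1)^2,\quad z_2(t)=x_2(t)+x_1(t-1)+x_2(t-2)^2,\\
\varphi_c:\ & z(t)=R\big(|x(t-1)|^2\big)\,x(t),
\end{aligned}
$$

where $R(\vartheta)$ is the rotation by the angle $\vartheta$. All three are bicausal: $x(t)$ can be recovered from finitely many present and past values of $z$. The first is *elementary*, because it modifies one variable without using the past of that variable. The second is a composition of two elementary changes, since $z_2(t)=x_2(t)+z_1(t-1)$. The third is bicausal because $|z|=|x|$. It is elementary in polar coordinates, but these are not available at the origin.

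Bicausal changes of coordinates [2] are a basic tool in the algebraic approach to time-delay systems [3], [4]. Conditions for completing given functions to such coordinates are found in [5], [6]. Chen, Ghanes and Barbot [1] derive an implicit function theorem from them, and propose an algorithm that builds the coordinates from elementary changes. These works use meromorphic coefficients and leave singular points aside. An equilibrium may well be such a point, as it is for $\varphi_c$. This leads to our question: *near an equilibrium, is every bicausal change of coordinates a composition of elementary ones?*

We show that $\varphi_c$ is not. Our main result is that the obstruction always disappears in a larger space. For every analytic bicausal $\varphi$ with commensurate delays, the map $(x,a)\mapsto(\varphi(x),a)$ is locally a composition of elementary changes if $a$ has enough components.

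The closest results known to us in control are those of Kolar, Schöberl and Diwold [7], [8]. They decompose forward-flat discrete-time systems by straightening distributions that are assumed to have constant dimension. The regular case of our construction is a counterpart of their procedure with time reversed. The contribution here is the singular case. For linear maps the factorization is the classical one into lifting steps [9], and for finite alphabets generators of the analogous group are given in [10].

The words *tame* and *wild* come from polynomial automorphisms. There, Nagata's automorphism is wild [11] but stably tame [12], and automorphisms in two variables over a regular ring are stably tame [13]. Wild automorphisms of differential polynomial algebras appear in [14]. Our proof borrows two ideas. Induction on the length of a free resolution is the method behind the Bass–Heller–Swan theorem on polynomial matrices [15]. Flowing along generators of a module of vector fields, with one new variable per generator, is how singular foliations are treated in [16]. Matrix theorems alone do not answer our question, since the elementary factors of a Jacobian need not be Jacobians.

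Section II fixes the notation. Section III states the factorization theorem and proves that $\varphi_c$ is wild. Section IV contains the algorithm and the proof of the theorem. Section V treats algebraic constraints, and Section VI lists open problems.

## II. Notations and Preliminaries

The equilibrium is the origin, the unit delay is $1$, and all functions are real analytic germs. Identities between germs hold for all signals that stay close enough to the origin. Besides the variables $x=(x_1,\dots,x_n)$, we allow finitely many *parameter* signals $w$, which no change of coordinates modifies.

| Symbol | Meaning |
|---|---|
| $x_i(s)$ | the *sample* $x_i(t+s)$, of *time* $s\in\mathbb Z$; $x_i=x_i(0)$ |
| $\mathcal O$ | the convergent power series in finitely many samples of $(w,x)$ |
| $\mathcal O_r$ | the local subring of series involving only samples of time $\le r$ |
| $\Delta,\ \delta$ | the forward and backward shifts; $g(s)=\Delta^s g$ |
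| $\mathcal O_0(\delta]$ | the polynomials in $\delta$ over $\mathcal O_0$, with the rule $\delta\, g=g(-1)\,\delta$ |
| $\langle x,d\rangle$ | the set $\{x_i(s): s\ge -d_i\}$, for *weights* $d\in\mathbb Z^n$; a scalar $d$ means equal weights |
| $B\preceq A$ | every element of $B$ is a convergent series in finitely many elements of $A$ and samples of $w$ |
| $B\approx A$ | $B\preceq A$ and $A\preceq B$ |

**Definition 1.** A tuple $z=\varphi(x)\in\mathcal O_0^n$ vanishing at the origin is a *bicausal change of coordinates* if $x$ is a convergent series in finitely many samples of $(w,z)$ of time $\le0$.

In that case $\partial z(0)/\partial x(0)$ is invertible at the origin. Hence the samples of $(w,z)$ are independent, and they define the same rings $\mathcal O_r$.

**Definition 2.** A change of coordinates is *elementary* if it is a permutation, or if it replaces one variable $x_i$ by a function $f\in\mathcal O_0$ that vanishes at the origin, involves no delayed sample of $x_i$, and satisfies $\partial f/\partial x_i\ne0$ at the origin. A bicausal change is *tame* if it is a composition of elementary ones, and *wild* otherwise. It is *stably tame* if $(x,a)\mapsto(\varphi(x),a)$ is tame for some finite list $a$ of auxiliary variables.

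Tame changes form a group. We often use the following fact.

**(E)** Replace a block $x'$ of variables by functions $f\in\mathcal O_0^{\dim x'}$ that vanish at the origin and involve no delayed sample of $x'$. If $\partial f/\partial x'$ is invertible at the origin, this change is tame.

To see this, order the components of $f$ so that all leading principal minors are nonzero at the origin, and replace the variables one at a time. In particular, delay-free changes are tame.

A *field* is a finite sum $V=\sum V_{is}\,\partial/\partial x_i(s)$, with no component along $w$. It is *causal* if $V_{is}\in\mathcal O_s$ for all $i,s$. Let $\mathcal X_r$ be the $\mathcal O_r$-module of causal fields with $V_{is}=0$ for $s<r$. These are the fields that preserve every $\mathcal O_s$ and annihilate $\mathcal O_{r-1}$, so $\mathcal X_r$ is the same in all bicausal coordinates. The quotient $T_r=\mathcal X_r/\mathcal X_{r+1}$ is free over $\mathcal O_r$, with basis $\partial/\partial x_i(r)$.

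**Definition 3.** A *family* is a set $A=\{\Delta^kg: k\ge0,\ g\in G\}$, where $G\subset\mathcal O$ is a finite set of functions vanishing at the origin, such that $\langle x,d\rangle\preceq A$ for some $d$. We put

$$
A_r^\perp=\{V\in\mathcal X_r: Vg=0\ \text{for all } g\in A\}.
$$

Let $M_r(A)$ be the image of $A_r^\perp$ in $T_r$, and let $Q_r(A)=T_r/M_r(A)$. The *height* $h(A)$ is the supremum over $r$ of the projective dimension of $Q_r(A)$ over $\mathcal O_r$.

Thus $A_r^\perp$ is a causal annihilator, and $h(A)=0$ is a constant-rank condition: every $M_r(A)$ is a direct summand of $T_r$.

A *cut* is a family $\langle y,d\rangle$ with $y$ bicausal. It has height zero, because

$$
M_r\langle y,d\rangle=\operatorname{span}_{\mathcal O_r}\{\partial/\partial y_i(r): r<-d_i\}.\tag{1}
$$

A *chain* is a sequence of families $A_0,\dots,A_m$ such that $\Delta A_j\preceq A_{j+1}\preceq A_j$ for all $j$. Each step of a chain forgets at most one unit of time.

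We use four standard facts [17]. A ring of convergent power series in finitely many variables is a regular Noetherian local ring. Adjoining variables gives a flat extension. Finitely generated modules over such a ring have finite minimal free resolutions. Their submodules are closed in the topology of the maximal ideal (Krull's theorem).

## III. Factorization theorem for bicausal changes of coordinates

Let $z=\varphi(x)$ be bicausal, and let $N$ and $N'$ bound the delays in $\varphi$ and $\varphi^{-1}$. The families

$$
A_j=\langle z,0\rangle\cup\Delta^j\langle x,N\rangle,\qquad 0\le j\le m=N+N',\tag{2}
$$

form a chain with $A_0\approx\langle x,N\rangle$ and $A_m\approx\langle z,0\rangle$.

**Theorem 1.** *Let $\varphi$ be an analytic bicausal change of coordinates at the origin, in any dimension and possibly with parameters. Then:*

1. *$\varphi$ is stably tame;*
2. *if the families (2) have height zero, then $\varphi$ is tame.*

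The proof is given in Section IV.

**Remark 1.** The auxiliary signals are arbitrary small signals. If they were required to vanish, Bennett's device [18] would suffice: add $\varphi(x)$ to $a$, subtract $\varphi^{-1}$ of the result from $x$, and exchange the two blocks. This tame map sends $(x,0)$ to $(\varphi(x),0)$, but it differs from $(\varphi(x),a)$ when $a\neq0$.

The word "stably" cannot be removed.

**Proposition 1.** *No tame change of two variables without parameters has the first component of $\varphi_c$ as a component. In particular, $\varphi_c$ is wild.*

*Proof.* We adapt the reduced-word argument familiar from plane polynomial automorphisms. Let $\mathcal G$ be the group of delay-free changes. Let $\mathcal B$ be the group of changes $(f,g)$ in which $g$ depends only on $x_2(0)$ and $f$ involves no delayed sample of $x_1$.

Write a tame change outside $\mathcal G$ as $\gamma_k\beta_k\cdots\gamma_1\beta_1\gamma_0$, with $\gamma_i\in\mathcal G$, $\beta_i\in\mathcal B$ and $k$ minimal. By minimality, each $\beta_i$ has a largest delay $N_i\ge1$, and for $0<i<k$ the second component of $\gamma_i$ depends on its first argument.

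Put $u=\gamma_0(x)$. Say that a function has *type* $S$ if it involves $u_2(-S)$, and involves only the samples $u_1(s)$ with $-S<s\le0$ and $u_2(s)$ with $-S\le s\le0$. Let $(f_i,g_i)=\beta_i\gamma_{i-1}\cdots\beta_1(u)$, and let $S_i=N_1+\dots+N_i$ with $S_0=0$. We claim that $f_i$ has type $S_i$ and $g_i$ has type $S_{i-1}$.

This is clear for $i=1$. Assume it for $i$. Since $\mathcal O$ is a domain, the chain rule shows that a nonconstant delay-free function of $(f_i,g_i)$ has type $S_i$ if it depends on its first argument, and type $S_{i-1}$ otherwise. For $i<k$, the second component $g'$ of $\gamma_i(f_i,g_i)$ therefore has type $S_i$, and so does $g_{i+1}$. The function $f_{i+1}$ involves only samples allowed for type $S_{i+1}$. It contains $u_2(-S_{i+1})$ through $g'(-N_{i+1})$ alone, and the corresponding derivative is a product of two nonzero germs. This proves the claim.

Applying the same observation to $\gamma_k$, we see that each component of our tame change has a type. The first component $z_1$ of $\varphi_c$ has largest delay $1$, so its type would be $1$. With $q=|x|^2$ this gives

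$$
0=\frac{\partial z_1}{\partial u_1(-1)}=-z_2\,\frac{\partial q}{\partial u_1}(-1).
$$

Then $q$ depends only on $u_2$, so it vanishes on the curve $u_2=0$. But $q$ vanishes only at the origin. ∎

Applying a cutoff to a bicausal germ can destroy the finite memory of its inverse. The factorization avoids this difficulty.

**Corollary 1.** *For every analytic bicausal $\varphi$ at the origin there are $k\ge0$ and a $C^\infty$ bicausal change of coordinates, defined for all signals with values in $\mathbb R^{n+k}$, whose germ at the origin is $(\varphi(x),a)$.*

*Proof.* By Theorem 1 it suffices to extend an elementary change $x_i\mapsto f$. Write $f=\ell+g$, with $\ell$ linear and $g$ vanishing to second order. Let $\chi$ be a compactly supported smooth function of the samples in $f$, equal to $1$ near the origin. For small $\varepsilon$, the $x_i$-derivative of $\ell+\chi(\cdot/\varepsilon)g$ is everywhere close to the nonzero constant $\partial\ell/\partial x_i$. This function can therefore be solved for $x_i$ globally and smoothly. ∎

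## IV. An algorithm for constructing the elementary factors

The plan is to follow a chain by cuts in tame coordinates. A family of positive height is not equivalent to any cut, so we represent it by a cut in a larger space. We first need to know that heights are finite.

**Lemma 1.** *Let $A$ be a family.*

1. *Each $M_r(A)$ is generated by the classes of finitely many fields in $A^\perp_r$ whose coefficients involve only samples occurring in elements of $A$.*
2. *The same classes generate $M_r(A)$ after further signals are adjoined as parameters.*
3. *The height $h(A)$ is finite, and it does not change when parameters are adjoined.*

*Proof.* Choose $d$ with $\langle x,d\rangle\preceq A$. A field in $A_r^\perp$ has components only along the finitely many samples $x_i(s)$ with $r\le s<-d_i$. Only finitely many elements of $A$ involve these samples. Let $Y$ be the finite set of all samples occurring in those elements. Call a field *reduced* if its coefficients involve only $Y$.

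Let $S$ be the ring of convergent series in the samples of $Y$ of time $\le r$. The classes of the reduced fields in $A_r^\perp$ form a submodule $M\subset S^n$, which is finitely generated.

Take any $V\in A_r^\perp$, possibly depending on new parameters. Expand it as $V=\sum_\beta v^\beta V_\beta$ in the finitely many samples $v$ outside $Y$ that it involves. The equations $Vg=0$ are linear in $V$, with coefficients independent of $v$. Taking Taylor coefficients also preserves causality. Hence each $V_\beta$ is a reduced field in $A_r^\perp$.

Let $v'$ be the part of $v$ of time $\le r$, and let $S'$ be obtained from $S$ by adjoining $v'$. The class of $V$ lies in $S'M+(v')^l(S')^n$ for every $l$, and so in $S'M$ by Krull's theorem. This proves (1) and (2), and gives $Q_r(A)=\mathcal O_r\otimes_S(S^n/M)$.

The ring $\mathcal O_r$ is a directed union of flat local extensions of $S$. A minimal free resolution of $S^n/M$ therefore remains a minimal free resolution over $\mathcal O_r$, with or without the new parameters. Its length is the projective dimension of $Q_r(A)$. Finally, $Q_r(A)=T_r$ for all large $r$, and $Q_r(A)=0$ for all sufficiently negative $r$. This proves (3). ∎

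Now adjoin variables $a$. Let $\pi$ restrict a field of the $(x,a)$-space to the functions of $(w,x)$. In the coordinates $(x,a)$, it deletes the components along $a$. Modules of the $x$-space are then taken with $a$ as parameters.

A family $C$ of the $(x,a)$-space *covers* a family $A$ of the $x$-space if

$$
A\preceq C\qquad\text{and}\qquad \pi M_r(C)=M_r(A)\ \text{ for all } r.
$$

The list $a$ may be empty. Covering is preserved by $\Delta$, and it is transitive by Lemma 1(2).

**Lemma 2.** *Suppose that $C$ covers $A$. Then $\pi(C_r^\perp)=A_r^\perp$, and there is an exact sequence*

$$
0\to Q'_r(C)\to Q_r(C)\to Q_r(A)\to0,\tag{3}
$$

*where a prime means that $a$ are the variables and $(w,x)$ the parameters.*

*Proof.* Given $V\in A_r^\perp$, choose $W\in C_r^\perp$ such that $\pi W$ has the same class as $V$. Then $V-\pi W\in A_{r+1}^\perp$. Repeat at times $r+1,r+2,\dots$. The process stops because $A_s^\perp=0$ for large $s$. This proves the first assertion.

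Suppose next that the class of $W\in C_r^\perp$ is sent to zero by $\pi$. Then $\pi W\in A^\perp_{r+1}$, so $\pi W=\pi W'$ for some $W'\in C_{r+1}^\perp$. The field $W-W'$ has the same class as $W$ and has components only along $a$. Hence

$$
0\to M'_r(C)\to M_r(C)\to M_r(A)\to0
$$

is exact. The three free modules containing these form an exact sequence as well, and passing to quotients gives (3). ∎

**Lemma 3.** *Let $y\in\mathcal O_0^n$ vanish at the origin and satisfy $\langle y,d\rangle\preceq\langle x,d\rangle$. Suppose that for each $\mu$ the matrix $(\partial y_i/\partial x_l)_{d_i=d_l=\mu}$ is invertible at the origin. Then $y$ is a tame change and $\langle y,d\rangle\approx\langle x,d\rangle$.*

*Proof.* The function $y_i$ can involve $x_l(s)$ only when $d_i-d_l\le s\le0$. So the block of weight $\mu$ involves only the present value of the same block of $x$, samples of heavier blocks, and parameters. Replace the blocks in order of increasing weight, using (E). Solving for them in order of decreasing weight gives $\langle x,d\rangle\preceq\langle y,d\rangle$. ∎

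The next lemma provides one step of the algorithm.

**Lemma 4.** *Let $B$ be a family with $\Delta\langle x,d\rangle\preceq B\preceq\langle x,d\rangle$.*

1. *There are auxiliary variables $a$, weights $e$, and a tame change $(x,a)\mapsto(y,a)$ such that $\langle(y,a),(d,e)\rangle\approx\langle(x,a),(d,e)\rangle$ and the cut $\langle(y,a),(d,e-1)\rangle$ covers $B$.*
2. *If $h(B)=0$, there is a tame change $x\mapsto y$ such that $\langle y,d\rangle\approx\langle x,d\rangle$ and some cut $\langle y,d'\rangle$ with $d_i'\in\{d_i,d_i-1\}$ covers $B$.*

We prove Lemma 4 after Theorems 2 and 1.

**Algorithm 1.**

*Input:* a chain $A_0,\dots,A_m$ with $A_0\approx\langle x,d\rangle$.

1. Set $C_0=\langle x,d\rangle$.
2. For $j=0,\dots,m-1$:
   - Set $B=\Delta C_j\cup A_{j+1}$.
   - Apply Lemma 4 to $B$ and the cut $C_j$. Use item (2) if $h(B)=0$, and item (1) otherwise.
   - Call the resulting cut $C_{j+1}$. Call the new variables $a^{j+1}$ (possibly none), and their weights before lowering $e^{j+1}$.
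3. Set $a=(a^1,\dots,a^m)$, $e=(e^1,\dots,e^m)$ and $\widehat C_j=C_j\cup\bigcup_{l>j}\langle a^l,e^l\rangle$.

*Output:* cuts $\widehat C_0,\dots,\widehat C_m$, each in tame coordinates of the $(x,a)$-space.

**Theorem 2.** *Every step of Algorithm 1 can be carried out, and the following hold.*

1. *The $\widehat C_j$ form a chain, and $\widehat C_j$ covers $A_j$. If all $A_j$ have height zero, no auxiliary variable is introduced.*
2. *As a family in the variables $a$ with parameters $(w,x)$, $\widehat C_j$ has height at most $\max\{h(A_j)-1,0\}$.*
3. *If $A_m\approx\langle z,c\rangle$ with $z$ bicausal, there are functions $\theta$ and weights $c'$ such that $(x,a)\mapsto(z,\theta)$ is tame and $\widehat C_m\approx\langle(z,\theta),(c,c')\rangle$.*

*Proof.* (1) The cut $C_0$ covers $A_0$. Assume that $C_j$ covers $A_j$. From $A_{j+1}\preceq A_j\preceq C_j$ we get $\Delta C_j\preceq B\preceq C_j$, so Lemma 4 applies.

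We check that $B$ covers $A_{j+1}$. A field $V\in(A_{j+1})_r^\perp$ lies in $(\Delta A_j)_r^\perp$. By Lemma 2 it lifts to a field $W\in(\Delta C_j)_r^\perp$. Since $\pi W=V$, the field $W$ also annihilates $A_{j+1}$, so $W\in B_r^\perp$. By transitivity, $C_{j+1}$ covers $A_{j+1}$.

If no variable has been added so far, then $M_r(B)=M_r(A_{j+1})$ for all $r$. When all heights are zero, Lemma 4(2) is therefore used at every step.

By (1), $\widehat C_j$ covers $C_j$, and hence $A_j$. Moreover, $\widehat C_{j+1}$ arises from a cut equivalent to $\widehat C_j$ by lowering some weights by one. So the $\widehat C_j$ form a chain.

(2) Apply (3) to $\widehat C_j$ and $A_j$. The middle term is free because $\widehat C_j$ is a cut. The right-hand term has projective dimension at most $h(A_j)$ by Lemma 1(3). The left-hand term is its first syzygy, and the bound follows.

(3) Write $\widehat C_m=\langle y,d'\rangle$ and fix $\mu$. By (1), the covering property at time $r=-\mu-1$ says that the matrix

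$$
(\partial z_k/\partial y_i)_{c_k\le\mu,\ d'_i\le\mu}
$$

has full row rank at the origin. Since $\langle z,c\rangle\preceq\langle y,d'\rangle$, the rows with $c_k=\mu$ vanish in the columns with $d_i'<\mu$. So the block $c_k=d_i'=\mu$ has full row rank.

For each $\mu$, choose an invertible maximal square submatrix of this block, and replace the corresponding $y_i$ by the $z_k$ of weight $\mu$. Let $\theta$ be the remaining $y_i$, with their weights $c'$. Lemma 3 gives the claim. ∎

*Proof of Theorem 1.* We prove the following statement by induction on $h$, for all choices of variables and parameters:

> If $z$ is bicausal and there is a chain with $A_0\approx\langle x,d\rangle$, $A_m\approx\langle z,c\rangle$ and all heights at most $h$, then $z$ is stably tame. If $h=0$, then $z$ is tame.

This suffices, by (2) and Lemma 1(3). Run Algorithm 1. If $h=0$, then $a$ and $\theta$ are empty, and Theorem 2(3) says that $z$ is tame.

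Let $h\ge1$. We obtain a tame change $(x,a)\mapsto(z,\theta)$. Now regard $(w,x)$ as parameters. The samples of $z$ are functions of these parameters. Hence $a\mapsto\theta$ is a bicausal change, and the chain $\widehat C_j$ satisfies $\widehat C_0\approx\langle a,e\rangle$ and $\widehat C_m\approx\langle\theta,c'\rangle$. By Theorem 2(2), its heights are at most $h-1$.

By induction, $(a,b)\mapsto(\theta,b)$ is tame with parameters $(w,x)$, for some further variables $b$. Substituting $x=\varphi^{-1}(z)$ in each elementary factor shows that it is also tame with parameters $(w,z)$. Therefore both arrows in

$$
(x,a,b)\longmapsto(z,\theta,b)\longmapsto(z,a,b)
$$

are tame. ∎

*Proof of Lemma 4.* Put $\xi_i=x_i(-d_i)$, and call $x_i(s)$ *old* if $s<-d_i$. Elements of $B$ involve no old sample. Fields in $B_r^\perp$ have components only along $\xi$ and old samples.

Take the generators of Lemma 1(1) and delete their components along old samples. They remain in $B_r^\perp$, and their classes are now zero unless $r$ is one of the $-d_i$. Discarding those with zero class, we obtain finitely many fields $X_\nu\in B^\perp_{-e_\nu}$ with two properties:

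- each $X_\nu$ has components only along $\xi$, and its coefficients involve no old sample;
- $M_r(B)$ is generated by $M_r\langle x,d\rangle$ and the classes of the $X_\nu$ with $e_\nu=-r$.

Below, $\exp$ denotes the time-one flow in $\xi$, with all other samples held fixed.

(1) Introduce one variable $a_\nu$ for each $X_\nu$. Put $\alpha_\nu=a_\nu(-e_\nu)$ and

$$
\eta=\exp\Big(-\sum_\nu\alpha_\nu X_\nu\Big)\xi,\qquad y_i=\Delta^{d_i}\eta_i.\tag{4}
$$

The component of $\alpha_\nu X_\nu$ along $\xi_i$ is zero if $d_i>e_\nu$, and lies in $\mathcal O_{-d_i}$ otherwise. So the differential equations for the $\xi_l$ with $d_l\ge d_i$ form a closed subsystem with data in $\mathcal O_{-d_i}$. Thus $\eta_i\in\mathcal O_{-d_i}$ and $y_i\in\mathcal O_0$.

The function $\eta$ involves no old sample, and it involves $a$ only through $\alpha$. Also, $y=x$ when $a=0$. By Lemma 3, $(y,a)$ is tame and $\langle(y,a),(d,e)\rangle\approx\langle(x,a),(d,e)\rangle$.

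Let $C=\langle(y,a),(d,e-1)\rangle$. Each $g\in B$ is a first integral of all the $X_\nu$, so it is unchanged when $\xi$ is replaced by $\eta$. The entries of $\eta$ belong to $C$. The other samples of $x$ in $g$ belong to

$$
\Delta\langle x,d\rangle\preceq\Delta\langle(y,a),(d,e)\rangle\subset C.
$$

Hence $B\preceq C$, and $\pi M_r(C)\subset M_r(B)$.

For the reverse inclusion, work in the coordinates $(y,a)$. Consider the fields $\partial/\partial y_i(r)$ with $r<-d_i$, and $\partial/\partial a_\nu(r)$ with $r=-e_\nu$. They lie in $C_r^\perp$. Let $W$ be the column formed by the classes of their projections.

Differentiating (4) shows that, at $a=0$, these projections are $\partial/\partial x_i(r)$ and $X_\nu$ respectively. So $G=W|_{a=0}$ is a column of generators of $M_r(B)$. By Lemma 1(2), $W=KG$ for some square matrix $K$ over $\mathcal O_r$. Setting $a=0$ gives $G=K|_{a=0}\,G$, and therefore

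$$
W=\big(\mathrm I+K-K|_{a=0}\big)G.
$$

This matrix is the identity at the origin, so it is invertible. Hence the entries of $W$ generate $M_r(B)$, and $C$ covers $B$.

(2) Now $M_r(B)/M_r\langle x,d\rangle$ is a free direct summand of the module spanned by the $\partial/\partial\xi_i$ with $d_i=-r$. Keep only those $X_\nu$ that give a basis of it. Their classes are independent at the origin. After a constant linear change within each weight, we may index them by a set $I\subset\{1,\dots,n\}$, so that $e_i=d_i$ and the class of $X_i$ equals $\partial/\partial\xi_i$ at the origin.

Define $\eta$ implicitly by

$$
\xi=\exp\Big(\sum_{i\in I}\eta_iX_i\Big)\eta^\circ,
$$

where $\eta^\circ$ is $\eta$ with its entries in $I$ replaced by zero. As before, the equations of weight at least $\mu$ form a closed subsystem with data in $\mathcal O_{-\mu}$. At the origin, the Jacobian in $\eta$ is block triangular with identity diagonal blocks. So the solution satisfies $\eta_i\in\mathcal O_{-d_i}$ and involves no old sample, and Lemma 3 applies to $y_i=\Delta^{d_i}\eta_i$.

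Put $d_i'=d_i-1$ for $i\in I$, and $d_i'=d_i$ otherwise. Each $g\in B$ is unchanged when $\xi$ is replaced by $\eta^\circ$, so $B\preceq\langle y,d'\rangle$. The modules $M_r\langle y,d'\rangle\subset M_r(B)$ are direct summands of $T_r$ of the same rank, and hence are equal. ∎

**Example 1.** For $\varphi_c$ we have $N=N'=1$ in (2). The module $M_{-1}(A_1)$ is generated by

$$
-x_2(-1)\frac{\partial}{\partial x_1(-1)}+x_1(-1)\frac{\partial}{\partial x_2(-1)}.
$$

This field vanishes at the origin, and $h(A_1)=1$.

For $j=0$, Algorithm 1 adds one variable $a$ and sets $y=R(-a)x$, so that $z=R(a+|y(-1)|^2)\,y$. For $j=1$ we have $h(B)=0$, with generators $\partial/\partial y_i(-1)-2y_i(-1)\,\partial/\partial a$. The algorithm replaces $a$ by $\theta=a+|y(-1)|^2$. Then $z=R(\theta)y$ and $a=\theta-|z(-1)|^2$, which gives the tame factorization

$$
(x,a)\mapsto(y,a)\mapsto(y,\theta)\mapsto(z,\theta)\mapsto(z,a).
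$$

In this case the algorithm reproduces the commutator that Smith [12] used for Nagata's automorphism.

**Remark 2.** Lemma 4 moves several variables at once. Reducing them in pairs, as in Lemma 1 and Algorithm 1 of the arXiv version of [1], is not enough even away from singularities. Let $u_i=x_i+x_3$ for $i=1,2$, and let

$$
\lambda=x_3+u_1u_1(-1)+u_2u_2(-1).
$$

Then $(u_1,u_2,\lambda)$ is tame. The three coefficients of $\mathrm d\lambda$ have degree one in $\delta$, with leading coefficients $u_1$, $u_2$ and $u_1+u_2$. The ratio of any two involves undelayed samples, so that algorithm finds no admissible pair and returns NO. Our proofs do not use those statements.

## V. Applications to time-delay systems with algebraic constraints

Consider a constraint $\lambda(x)=0$, where $\lambda\in\mathcal O_0^p$ vanishes at the origin and there are no parameters. Write $\mathrm d\lambda=L\,\mathrm dx$, with $L$ a matrix over $\mathcal O_0(\delta]$. With meromorphic coefficients, [1, Theorem 1] states that $\lambda$ can be completed to bicausal coordinates exactly when $L$ has a polynomial right-inverse. Algorithm 1 gives a version at the equilibrium that uses only elementary changes.

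**Theorem 3.** *The following are equivalent.*

1. *$L$ has a right-inverse over $\mathcal O_0(\delta]$.*
2. *For some auxiliary variables $a$, there is a bicausal change $(x,a)\mapsto(\lambda,\theta)$ at the origin.*
3. *For some auxiliary variables $a$, there is a tame change $(x,a)\mapsto(\lambda,\theta)$ at the origin.*

*Proof.* (3)⇒(2) is immediate.

(2)⇒(1): Write $\mathrm dx=P\,\mathrm d\lambda+P'\,\mathrm d\theta$. Then $LP=\mathrm I_p$, and we may set $a=0$ in $P$.

(1)⇒(3): Let $\sum_{l=0}^{N'}P_l\delta^l$ be a right-inverse of $L$, and let $N$ bound the delays in $\lambda$. Apply Algorithm 1 to the chain

$$
A_j=\langle\lambda,0\rangle\cup\Delta^j\langle x,N\rangle,\qquad 0\le j\le m=N+N'.
$$

We obtain tame coordinates $y$ of the $(x,a)$-space and a cut $\langle y,d'\rangle$ covering $A_m$.

For $1\le\mu\le p$, let $V_\mu\in\mathcal X_{-1}$ have as its component along $x(l-1)$ the $\mu$-th column of $\Delta^{l-1}P_l$, for $0\le l\le N'$, and no other components. The right-inverse identity says that $V_\mu\lambda(s)=0$ for $s\ne-1$, and that $V_\mu\lambda(-1)$ is the $\mu$-th unit vector. In particular $V_\mu\in(A_m)^\perp_{-1}$.

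By Lemma 2, $V_\mu$ lifts to $\langle y,d'\rangle_{-1}^\perp$. The lift has a component along $y_i(-1)$ only if $d_i'\le0$. Applying the lifts to $\lambda(-1)$ shows that $(\partial\lambda/\partial y_i)_{d_i'\le0}$ has rank $p$ at the origin.

Since $\langle\lambda,0\rangle\preceq\langle y,d'\rangle$, the function $\lambda$ involves no variable of negative weight and no delayed sample of a variable of weight zero. By (E), we can replace $p$ variables of weight zero by $\lambda$. ∎

Consider now a delayed differential-algebraic equation

$$
\Xi:\quad E(x,\delta)\dot x=F(x),\qquad 0=\lambda(x),
$$

where $\lambda$ satisfies Theorem 3(1). Setting $\lambda=0$ in the inverse of the tame change gives $x=\psi_1(\theta)$ and $a=\psi_2(\theta)$. Small solutions on $\mathbb R$ of $\Xi$ together with $\dot a=0$ then correspond one-to-one to small solutions of

$$
E(\psi_1(\theta),\delta)\,\tfrac{\mathrm d}{\mathrm dt}\psi_1(\theta)=F(\psi_1(\theta)),\qquad \tfrac{\mathrm d}{\mathrm dt}\psi_2(\theta)=0.
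$$

This performs one elimination step of [1, Algorithm 2] on a full neighbourhood of the equilibrium.

**Example 2.** Auxiliary variables can be necessary even in Theorem 3(2). Take

$$
\lambda_1=x_3(-1)x_1+x_2+x_3x_2(-1),\qquad\lambda_2=x_3.
$$

The rows of $L$ are $[\,x_3(-1),\ 1+x_3\delta,\ *\,]$ and $[\,0,\ 0,\ 1\,]$. The matrix $L$ has a right-inverse, because

$$
x_3(-1)\cdot x_3\delta^2+(1+x_3\delta)(1-x_3\delta)=1.
$$

The second entries of the columns in the right kernel of $L$ form the right ideal

$$
J=\{\beta:\ (1+x_3\delta)\beta\in x_3(-1)\,\mathcal O_0(\delta]\}.
$$

It contains $\beta_1=x_3x_3(-1)$ and $\beta_2=x_3(-1)-x_3x_3(-2)\delta$.

Suppose that $\lambda$ could be completed to bicausal coordinates in three variables. The last column of the inverse Jacobian would generate the kernel, so $J$ would have a single generator $\beta_0$. Since $\beta_1\in J$, this generator has degree zero. The coefficient of $\delta$ in $(1+x_3\delta)\beta_0$ then shows that $x_3(-1)$ divides $\beta_0(-1)$, so $x_3$ divides $\beta_0$. This is impossible, because $x_3$ does not divide the constant coefficient of $\beta_2$.

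## VI. Conclusions and Perspectives

For analytic maps with commensurate delays near an equilibrium, elementary changes do not generate all bicausal changes of two variables. They do generate every bicausal change, in any dimension, once auxiliary variables are allowed. Each run of Algorithm 1 replaces the modules that measure the singularity by their syzygies, and regularity of the ring of analytic germs forces the process to stop.

Three questions remain open. First, our number of auxiliary variables depends on $\varphi$, and we do not know whether one always suffices, or whether wild changes exist for $n\ge3$. Second, the proof uses Noetherianity and does not cover $C^\infty$ germs. Third, it uses a unit time step and does not cover rationally independent delays.
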